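\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb, amsmath, fullpage}
\usepackage[colorlinks, citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\qede}{\hfill $\diamond$}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Ceilings in abelian groups: a dichotomy for sublinear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
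Borwein and Giladi asked which groups allow an analogue of the ceiling function of integer programming. We answer this for all abelian groups, taking the task to be the description of closed value functions of real-valued sublinear programs by possibly infinitely many subadditive inequalities. If every additive image of the group in a Banach space is cocompact in its closed span, the ordinary ceiling suffices. On every other group, and for every $k$, we construct a program for which all nondecreasing subadditive functions of $k$ variables, nested to any depth, do not suffice. The product of countably many copies of $\Z$ is of the first kind, and their direct sum is of the second.
\end{abstract}

\maketitle

\section*{Part I: Groups that allow a ceiling}

\section{Introduction}

Duality theory describes the value function
\begin{align}\label{value}
v(b)=\inf\big\{f(x)~\big|~x\in X,~g_1(x)\le b_1,\dots,g_m(x)\le b_m\big\}
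\end{align}
in terms of simpler functions of $b$. In linear programming, linear functions are enough. When $X=\Z^n$ and the data are rational and additive, Blair and Jeroslow~\cite{BJ82} showed that it suffices to adjoin one operation, the ceiling $s\mapsto\lceil s\rceil$. Borwein and Giladi~\cite[Section 6]{BG15} considered~\eqref{value} with sublinear data on a general abelian group. They observed that $v$ is convex if $X=pX$ for a prime $p$, and they asked which groups allow an analogue of the ceiling.

The question is informal, and we read it as follows. The data are real-valued and $\N$-sublinear. A class of functions \emph{reconstructs} $v$ if every point outside the closure of $\epi v$ violates an inequality
\begin{align}\label{valid}
\Theta(b,t)\le 0
\end{align}
that holds on $\epi v$, with $\Theta$ in the class. A minorant $\Psi$ of $v$ gives the special case $\Theta(b,t)=\Psi(b)-t$. As an analogue of the ceiling we accept any family of nondecreasing subadditive functions of a bounded number of variables.

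With this reading there is a dichotomy. Call $X$ \emph{cocompact} if $E/\overline{jX}$ is compact whenever $j$ is an additive map from $X$ into a Banach space $E$ and $jX$ spans a dense subspace. On a cocompact group, the ordinary ceiling reconstructs every value function. On any other group no analogue does so. For each $k\ge2$ there is then a program with $k+2$ additive constraints for which functions of $k$ variables give only the trivial bound $v\ge0$ in the interior of the domain, although the closure of $v$ takes positive values there.

A countable group is cocompact exactly when it has no free quotient of infinite rank. For uncountable groups, homomorphisms to $\Z$ are a poor guide. The group $\Z^{\N}$ of all integer sequences maps onto every $\Z^r$ and allows the ceiling. The group of integrable integer-valued functions on $[0,1]$ has no nonzero homomorphism to $\Z$ and allows no analogue of it.

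The closest positive results concern finitely many variables. Rational mixed-integer programs are treated in~\cite{Bla95}, and Basu, Martin, Ryan and Wang~\cite{BMRW17} describe projections of rational mixed-integer linear sets by finitely many inequalities with ceilings. For conic mixed-integer programs there is a strong dual~\cite{MDV12}, whose variable is a general monotone subadditive function of the whole right side. We allow irrational and nonpolyhedral data and groups of infinite rank, and use only the ceiling. Separation and Lagrangian optimality conditions on groups have been studied further in~\cite{LM25}.

The closest negative results are those of Cook, Kannan and Schrijver~\cite{CKS90} and J\"org~\cite{Jor07}, who showed that disjunctions with few terms may fail to solve a mixed-integer program in finitely many rounds. In their examples the correct value is still reached in the limit~\cite{OM01}. In ours the bound never improves at all.

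Section~\ref{sec basics} contains the definitions and the main statements, and Section~\ref{sec examples} decides cocompactness for several families of groups. The positive results are proved in Section~\ref{sec positive}. Part II contains the counterexamples. In Section~\ref{sec lines} we map $\R^n$ nontrivially into a quotient $E/\overline{jX}$ so that every line is dense in the image. In Section~\ref{sec few} we show that subadditive functions of fewer than $n$ variables cannot detect this image. Section~\ref{sec conc} has some closing remarks.

\section{Ceiling basics}\label{sec basics}

All groups are abelian and all Banach spaces are real. We write $\N=\{1,2,\dots\}$ and $\one=(1,\dots,1)$, and we order $\R^m$ coordinatewise. The distance from $s\in\R$ to $\Z$ is denoted by $\langle s\rangle$.

\subsection{Programs and classes of functions}

\begin{definition}[Program]
A function $f:X\to\R$ is \emph{$\N$-sublinear} if it is subadditive and $f(nx)=nf(x)$ for all $n\in\N$ and $x\in X$. A \emph{program} on $X$ consists of $\N$-sublinear functions $f,g_1,\dots,g_m:X\to\R$. Its value function $v:\R^m\to[-\infty,\infty]$ is given by~\eqref{value}, and $\cl v$ is the lower semicontinuous hull of $v$.
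\end{definition}

\begin{definition}[Chv\'atal and rounding functions]
The \emph{Chv\'atal functions} on a Euclidean space are obtained from the real linear functions by finitely many nonnegative linear combinations and ceilings. The \emph{rounding functions} are obtained in the same way, with the ceiling replaced by the binary operation
\[\mu(s,t)=s+t+\langle s-t\rangle .\]
\end{definition}

Chv\'atal functions are lower semicontinuous, so they cannot distinguish $v$ from $\cl v$. Rounding functions are continuous. The operation $\mu$ is nondecreasing and subadditive, and is a form of mixed-integer rounding~\cite{NW90}.

\begin{definition}[Superpositions]
For $k\ge2$, let $\F_k$ be the smallest class of real functions on a given Euclidean space that contains the linear functions and has the following properties.
\begin{enumerate}
\item If $G_1,\dots,G_k\in\F_k$ and $\varphi:\R^k\to\R$ is nondecreasing and subadditive, then $\varphi(G_1,\dots,G_k)\in\F_k$.
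\item If the supremum of a nonempty subfamily of $\F_k$ is locally bounded, it belongs to $\F_k$.
\end{enumerate}
\end{definition}

No continuity or periodicity is required of $\varphi$. Already $\F_2$ contains all Chv\'atal functions, rounding functions and finite sublinear functions. Members of $\F_k$ are subadditive and locally bounded, and a linear substitution of variables takes $\F_k$ into $\F_k$.

\begin{prop}[Linear minorants]\label{prop minorant}
Every locally bounded subadditive function $G:\R^n\to\R$ has a linear minorant.
\end{prop}

\begin{proof}
We have $-NG(-x)\le G(Nx)\le NG(x)$ for $N\in\N$. By Fekete's lemma, $\lim_N G(Nx)/N$ exists and is a finite $\N$-sublinear minorant of $G$. The Hahn--Banach theorem over $\Q$ gives an additive minorant. It is locally bounded above, and hence linear.
\end{proof}

\subsection{Cocompact groups}

\begin{definition}[Representation]
A \emph{representation} of $X$ is a pair $(E,j)$, where $E$ is a Banach space, $j:X\to E$ is additive, and $\spn jX$ is dense in $E$. Its \emph{dual lattice} is
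\[\Lambda=\big\{\chi\in E^*~\big|~\chi(jX)\subseteq\Z\big\}.\]
The group $X$ is \emph{cocompact} if $E/\overline{jX}$ is compact for every representation.
\end{definition}

The quotient $E/\overline{jX}$ is complete, so it is compact exactly when it is totally bounded. Its continuous characters are the maps $e^{2\pi i\chi}$ with $\chi\in\Lambda$.

\begin{remark}\label{rmk rank}
If $\chi_1,\dots,\chi_r\in\Lambda$ are independent over $\Z$, then $(\chi_1,\dots,\chi_r)(jX)$ has rank $r$. Otherwise a nontrivial integer combination of the $\chi_i$ would vanish on $jX$, and hence on $E$. In particular, $(\chi_1,\dots,\chi_r):E\to\R^r$ is onto. \qede
\end{remark}

\begin{thm}[Dichotomy]\label{thm main}
For an abelian group $X$ the following are equivalent.
\begin{enumerate}
\item[(a)] $X$ is cocompact.
\item[(b)] The Chv\'atal functions reconstruct the value function of every program on $X$.
\item[(c)] For every program on $X$ whose value function $v$ has a linear minorant, $\cl v$ is the supremum of the rounding functions that minorise $v$.
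\item[(d)] For some $k\ge 2$, the class $\F_k$ reconstructs the value function of every program on $X$.
\end{enumerate}
\end{thm}

The negative half holds in the following stronger form.

\begin{thm}[No analogue of the ceiling]\label{thm negative}
Assume that $X$ is not cocompact. Let $k\ge2$ and $H=\{b\in\R^{k+2}~|~\sum_ib_i>0\}$. There is a program on $X$, with a nonnegative objective and $k+2$ additive constraints, such that:
\begin{enumerate}
\item[(i)] $v$ is finite on $H$ and equals $+\infty$ outside $\overline H$;
\item[(ii)] $\cl v(b)>0$ for some $b\in H$;
\item[(iii)] every $\Theta\in\F_k$ with $\Theta\le0$ on $\epi v$ satisfies $\Theta\le0$ on $H\times(0,\infty)$.
\end{enumerate}
In particular, every minorant of $v$ in $\F_k$ is nonpositive on $H$.
\end{thm}

\section{Examples}\label{sec examples}

\begin{example}[Finite rank and semidivisible groups]\label{ex finite}
Let $(E,j)$ be a representation. The span of $jx_1,\dots,jx_r$ has compact image in $E/\overline{jX}$, since coefficients may be reduced modulo $1$. Thus groups of finite torsion-free rank are cocompact. If $X=pX$ for a prime $p$, then $\overline{jX}$ is a subspace and so equals $E$. Thus semidivisible groups are cocompact as well. \qede
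\end{example}

\begin{example}[Free groups of infinite rank]\label{ex free}
Let $\Z^{(\N)}$ be the group of finitely supported integer sequences, embedded in $c_0$. The points $e_n/2$ are at mutual distance $1/2$ in the quotient. Hence no group that maps onto $\Z^{(\N)}$ is cocompact. The dual lattice of this representation consists of the integer sequences in $\ell_1$, and is countable. \qede
\end{example}

For countable groups this is the only obstruction.

\begin{prop}[Countable groups]
A countable group $X$ is cocompact if and only if it does not map onto $\Z^{(\N)}$.
\end{prop}

\begin{proof}
Assume that $X$ does not map onto $\Z^{(\N)}$. Representations vanish on torsion, so we may take $X$ torsion-free. By Stein's theorem~\cite[Section 19]{Fuc70}, a countable group splits as $X=Y\oplus Y'$ with $Y$ free and $\mathrm{Hom}(Y',\Z)=0$. Here $Y$ must have finite rank.

Give $Y'\otimes\R$, a direct sum of at most countably many lines, the box topology. By~\cite{BHM75}, each proper closed subgroup of such a sum is annihilated by a nontrivial continuous character. A nontrivial character annihilating $Y'$ would lift to a nonzero linear functional that is integral on $Y'$. Hence $Y'$ is dense in $Y'\otimes\R$.

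For any representation $(E,j)$, the linear extension of $j$ to $Y'\otimes\R$ is continuous, so $\overline{jY'}$ is a subspace. The compact image of $\spn jY$ is therefore dense in $E/\overline{jX}$, and $X$ is cocompact. The converse is Example~\ref{ex free}.
\end{proof}

For complete groups, compactness of a single quotient is enough. The first step of the proof is a divisibility argument of the kind used by Specker~\cite{Spe50} and Dudley~\cite{Dud61}.

\begin{prop}[Closed subgroups]\label{prop closed}
Let $X$ be a closed subgroup of a Fr\'echet space $F$. If $F/X$ is compact, then $X$ is cocompact.
\end{prop}

\begin{proof}
Let $(E,j)$ be any representation, with $j$ not assumed continuous. Extend $j$ to the rational span $V$ of $X$ in $F$, and put $d(y)=\dist(jy,jX)$ for $y\in V$. This function is symmetric, subadditive and $X$-periodic.

First, we claim that $x\mapsto d(x/K)$ is continuous on $X$ for each integer $K\ge2$. It is enough to check this at $0$. If it fails, there are $\delta>0$ and $x_n\in X$ with $d(x_n/K)\ge2\delta$ and with $x_n$ within $(2K)^{-n}$ of $0$ in a complete invariant metric. Choose $\epsilon_n\in\{0,1\}$ successively so that
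\[s_n=\sum_{l\le n}\epsilon_lK^lx_l\qquad\text{satisfies}\qquad d(s_n/K^{n+1})\ge\delta .\]
This is possible because the two candidates for $s_n/K^{n+1}$ differ by $x_n/K$. The $s_n$ converge to some $x\in X$, and $(x-s_n)/K^{n+1}=\sum_{l>n}\epsilon_lK^{l-n-1}x_l\in X$. Hence $\delta\le d(x/K^{n+1})\le\|jx\|/K^{n+1}$ for all $n$, a contradiction.

Next, put $q(y)=\sup_{K\in\N}Kd(y/K)$, so that $d(y)\le q(y)\le\|jy\|$. The quantity $Kd(y/K)$ does not decrease when $K$ is replaced by a multiple. Hence $q$ is a seminorm on the $\Q$-vector space $V$. By the claim it is lower semicontinuous on $X$. Baire's theorem gives a convex symmetric neighbourhood $W$ of $0$ in $F$ such that $q$ is bounded on $X\cap6W$. Taking differences, $q$ is bounded on the intersection of $3W$ with any finite union of cosets of $X$ in $V$.

By compactness there is a finite $S\subseteq V$ with $V\subseteq S+X+W$. Let $C$ bound $q$ on $(S+X)\cap3W$. Given $y_0\in V\cap W$, choose $y_{n+1}\in V\cap W$ successively with $2y_n-y_{n+1}\in S+X$. Then
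\[2q(y_n)\le C+q(y_{n+1}).\]
The $y_n$ lie in the group generated by $X$, $S$ and $y_0$, in which $X$ has finite index. Thus $\sup_nq(y_n)$ is finite, and the inequality shows that it is at most $C$. So $q\le C$ on $V\cap W$, and $d\le\epsilon C$ on $V\cap\epsilon W$ for rational $\epsilon>0$. Since $F/X$ is compact, $jV$ is totally bounded modulo $jX$. As $jV$ is dense in $E$, the proof is complete.
\end{proof}

\begin{example}[Integer sequences]
The group $\Z^\N$ is cocompact, since $\R^\N/\Z^\N$ is compact. For positive weights $w_n$, consider the integer sequences with $\sup_n|x_n|/w_n<\infty$, a closed subgroup of a weighted $\ell_\infty$. If $w_n\to\infty$, the cube $[0,1]^\N$ is compact in this space, so the group is cocompact. Otherwise infinitely many of the points $e_n/2$ are uniformly separated in the quotient, and it is not. \qede
\end{example}

\begin{example}[Integer-valued functions]
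Let $X$ consist of the integer-valued functions in $L_1[0,1]$. Its span is dense. If $A_n$ are independent sets of measure $1/2$, the functions $\frac12 1_{A_n}$ are at mutual distance $1/4$ modulo $X$. So $X$ is not cocompact.

On the other hand, $\mathrm{Hom}(X,\Z)=0$. The first claim in the proof of Proposition~\ref{prop closed} did not use compactness. It shows that $x\mapsto\langle\chi(x)/K\rangle$ is continuous for every additive $\chi:X\to\Z$ and every $K$. The paths $t\mapsto x1_{[0,t]}$ connect $X$, so every $K$ divides every $\chi(x)$. \qede
\end{example}

\section{Reconstruction on cocompact groups}\label{sec positive}

We use two results from integer programming.

\begin{thm}[Lov\'asz, see~\cite{BCCZ10}]\label{thm lovasz}
Assume that a convex subset of $\R^r$ has nonempty interior and no integer point in its interior. Then it lies in a set $P+L$ with the same properties, where $P$ is a polytope and $L$ is a rational subspace.
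\end{thm}

\begin{thm}[Chv\'atal and Schrijver, see~{\cite[Chapter 23]{Sch86}}]\label{thm cuts}
Assume that a finite system of rational inequalities $h\cdot z\ge\beta$ has no solution in $\Z^r$. Then $0\cdot z\ge1$ can be derived from it in finitely many steps, each of which takes a nonnegative combination, or replaces $\beta$ by $\lceil\beta\rceil$ in an inequality with $h\in\Z^r$.
\end{thm}

Let $\sigma(s)=s+\langle s\rangle$. This function is continuous and nondecreasing, it fixes the integers, and it doubles the fractional part of $s$ until the next integer is reached. So its iterates satisfy $\sigma^N(s)=\lceil s\rceil$ for all large $N$, depending on $s$. A \emph{soft Chv\'atal function} is defined like a Chv\'atal function, with $\sigma$ in place of the ceiling.

\begin{thm}[Farkas lemma for cocompact groups]\label{thm farkas}
Assume that $X$ is cocompact, $g=(g_1,\dots,g_m):X\to\R^m$ has $\N$-sublinear components, and $a\in\R^m$. If $g(x)\le a+\epsilon\one$ has no solution for some $\epsilon>0$, then there is a Chv\'atal function $\Theta$ such that
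\[\Theta(a)\ge1,\qquad \Theta(u)\le0~\text{ whenever $g(x)\le u$ has a solution.}\]
There is also a soft Chv\'atal function with these properties.
\end{thm}

\begin{proof}
Extend the $g_i$ to $X\otimes\Q$ by homogeneity. Factor out the null space of the seminorm $\max_i\max\{g_i(y),g_i(-y)\}$ and complete. This gives a representation $(E,j)$ on which the $g_i$ become $1$-Lipschitz sublinear functions. Rename $\epsilon$ so that $g(x)\le a+3\epsilon\one$ has no solution in $X$.

Let $D$ be the open convex cone of all $u$ such that some $y\in E$ has $g_i(y)<u_i$ for every $i$. If $a+\epsilon\one\notin D$, there is a linear $\Theta$ that is negative on $D$ and nonnegative at $a+\epsilon\one$. As $\one\in D$, we get $\Theta(a)>0$, and a multiple of $\Theta$ will do. Assume from now on that $a+\epsilon\one\in D$, and put
\[C=\big\{y\in E~\big|~g(y)\le a+\epsilon\one\big\}.\]

Characters separate the points of the compact group $E/\overline{jX}$. By compactness, there are $\chi_1,\dots,\chi_r\in\Lambda$ such that $\chi=(\chi_1,\dots,\chi_r)$ satisfies
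\[\chi(y)\in\Z^r\quad\Longrightarrow\quad\dist(y,jX)<\epsilon .\]
Passing to a basis of the group they generate, we may take the $\chi_i$ independent. Then $\chi$ is open by Remark~\ref{rmk rank}. No point $y$ within $\epsilon$ of $C$ has $\chi(y)\in\Z^r$, for this would give $x\in X$ with $g(x)\le a+3\epsilon\one$. Hence $r\ge1$, and $\chi(C)+\delta B$ contains no integer point for some $\delta>0$, where $B$ is the Euclidean unit ball.

Apply Theorem~\ref{thm lovasz} to this set. The orthogonal projection of $\chi(C)$ on $L^\perp$ is bounded and convex. So it lies in a rational polytope $Q_0\subseteq L^\perp$ all of whose points are within $\delta/2$ of it. The rational polyhedron $Q=Q_0+L$ contains $\chi(C)$ and lies in the interior of $P+L$. Thus $Q\cap\Z^r=\emptyset$.

Call an inequality $h\cdot z\ge\beta$ \emph{certified} if there is a Chv\'atal function $\Theta$ such that
\[\Theta(a)\ge\beta,\qquad h\cdot\chi(jx)\ge\Theta(u)~\text{ whenever $x\in X$ and $g(x)\le u$.}\]
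Every inequality defining $Q$ is certified. Indeed, it holds on $\chi(C)$, and $C$ satisfies Slater's condition. So there is a Lagrange multiplier $\lambda\in\R^m_+$ with
\[h\cdot\chi(y)+\lambda\cdot\big(g(y)-a-\epsilon\one\big)\ge\beta\qquad(y\in E).\]
Homogeneity gives $h\cdot\chi(y)\ge-\lambda\cdot g(y)$, and $y=0$ gives $-\lambda\cdot a\ge\beta$. Hence $\Theta(u)=-\lambda\cdot u$ is a certificate.

Nonnegative combinations of certified inequalities are certified. If $h\in\Z^r$ and $\Theta$ certifies $h\cdot z\ge\beta$, then $\lceil\Theta\rceil$ certifies $h\cdot z\ge\lceil\beta\rceil$, because $h\cdot\chi(jx)$ is an integer. By Theorem~\ref{thm cuts}, the inequality $0\cdot z\ge1$ is certified, as required. For the last assertion, use $\sigma^N(\Theta)$ with $N$ large in each rounding step.
\end{proof}

Apply Theorem~\ref{thm farkas} to $(g_1,\dots,g_m,f)$. The closure of the set of solvable right sides is $\overline{\epi v}$, and the certificates are lower semicontinuous. Therefore the Chv\'atal functions reconstruct $v$, and so do the soft Chv\'atal functions. We next turn these inequalities into minorants.

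\begin{thm}[Supremum formula]\label{thm sup}
Assume that $X$ is cocompact and that the value function $v$ of a program on $X$ has a linear minorant. Then for every $b$,
\[\cl v(b)=\sup\big\{\Psi(b)~\big|~\Psi\le v,~\Psi\text{ is a rounding function}\big\}.\]
\end{thm}

\begin{proof}
Let $\gamma$ be the supremum. Then $-\infty<\gamma\le\cl v(b)$. Suppose that $\gamma<\cl v(b)$, and choose a soft Chv\'atal function $\Theta$ with $\Theta\le0$ on $\epi v$ and $\Theta(b,\gamma)\ge1$.

We claim that for some $K>0$ the function $\Theta(u,t)+Kt$ is nondecreasing in $t$, and becomes a rounding function of $u$ whenever a rounding function is substituted for $t$. This property is clear for linear $\Theta$ and passes to nonnegative combinations. It passes from $\Theta$ to $\sigma(\Theta)$ because
\[\sigma(\Theta)+2Kt=\mu(\Theta+Kt,\,Kt).\]

Now let $\Psi\le v$ be a rounding function. Then $\Psi'(u)=\Psi(u)+\Theta(u,\Psi(u))/K$ is a rounding function too. For $(u,t)\in\epi v$ we have $\Psi(u)\le t$, and so $\Psi'(u)\le t+\Theta(u,t)/K\le t$. Thus $\Psi'\le v$. Letting $\Psi(b)$ tend to $\gamma$ and using the continuity of $\Theta$, we obtain $\gamma\ge\gamma+1/K$, a contradiction.
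\end{proof}

\section*{Part II: Groups with no analogue of the ceiling}

\section{Quotients with dense lines}\label{sec lines}

\subsection{Removing the characters}

Banach spaces can contain subgroups that are not dense and yet have trivial dual lattice, see~\cite{Ban91}. We show that every group that is not cocompact has an image of this kind. The successive choices below resemble those in Schmidt's game~\cite{Sch66}.

\begin{prop}[Trivial dual lattice]\label{prop trivial}
If $X$ is not cocompact, it has a representation with $\Lambda=\{0\}$ and $\overline{jX}\ne E$.
\end{prop}

\begin{proof}
Start with a representation whose quotient is not compact. We first arrange that $\Lambda$ is countable. If it is not, some ball of $E^*$ contains uncountably many of its elements. Torsion-free groups of finite rank are countable, so this ball contains an independent sequence $\chi_1,\chi_2,\ldots\in\Lambda$. The map $x\mapsto(\chi_n(jx))_n$ takes $X$ into the bounded integer sequences, and its image has infinite rank by Remark~\ref{rmk rank}. N\"obeling's theorem~\cite{Nob68} says that the bounded integer sequences form a free group. The image is therefore free, and $X$ maps onto $\Z^{(\N)}$. We may then use the representation of Example~\ref{ex free}.

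If $\Lambda=\{0\}$ we are done, so enumerate $\Lambda\setminus\{0\}$ as $\chi_1,\chi_2,\dots$. Put $S=\spn jX$. A subspace $F$ spanned by finitely many elements of $jX$ has compact image in the quotient, while the quotient is not totally bounded. After rescaling the norm, we may therefore assume that for every such $F$ there is $y\in S$ with $\dist(y,F+jX)>1$.

Put $\rho=21$. Subtracting an element of $F+jX$, we can arrange that $\|y\|<\dist(y,F+jX)+1/(4\rho)$. By the triangle inequality, the unit vector $h=y/\|y\|$ satisfies $\dist(sh,F+jX)\ge s-1/(4\rho)$ for $0\le s\le1$. Hence
\begin{align}\label{geodesic}
\dist\big(s(h+e),F+jX\big)\ge s/2\qquad\text{if }\|e\|\le1/4\text{ and }1/\rho\le s\le1 .
\end{align}

Fix $y_0\in S$ with $\dist(y_0,jX)>1$, and let $w_0=0$. Given $w_{n-1}\in S$, choose such a subspace $F_n$ containing $y_0$ and $w_{n-1}$, and a corresponding unit vector $h_n$. Choose $e_n\in S$ with $\|e_n\|\le1/4$ and $|\chi_n(e_n)|\ge\|\chi_n\|/5$. Changing the sign of $e_n$ if necessary,
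\[w_n=w_{n-1}+\rho^{-n}(h_n+e_n)\qquad\text{satisfies}\qquad|\chi_n(w_n)|\ge\rho^{-n}\|\chi_n\|/5 .\]
The limit $w=\lim w_n$ has $\|w-w_n\|\le\rho^{-n}/10$ for all $n\ge0$. In particular, $\chi_n(w)\ne0$ for every $n$.

We claim that $y_0$ is at positive distance from $\R w+jX$. If $|t|\le1$, then $\dist(y_0-tw,jX)\ge9/10$. If $\rho^{n-1}\le|t|\le\rho^n$, put $s=|t|\rho^{-n}$. Since $y_0-tw_{n-1}\in F_n$, inequality~\eqref{geodesic} gives
\[\dist(y_0-tw,jX)\ge\frac s2-\frac s{10}\ge\frac2{5\rho}.\]
Thus the image of $X$ in $E/\R w$ is not dense. Its dual lattice is $\{\chi\in\Lambda~|~\chi(w)=0\}=\{0\}$.
\end{proof}

\subsection{Making every line dense}

We need Khinchin's quantitative form of Kronecker's theorem. In the version of~\cite{Has88}, it says that for a full-rank lattice $\Gamma$ in $r$-dimensional Euclidean space and a point $y$, some nonzero dual vector $h$ satisfies
\begin{align}\label{khinchin}
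\langle h\cdot y\rangle\ge c_r\,|h|\dist(y,\Gamma),
\end{align}
where $c_r>0$ depends only on $r$.

\begin{prop}[Transference for seminorms]\label{prop transfer}
Let $p$ be a seminorm on $\R^r$, and assume that $p(y-z)\ge\epsilon>0$ for all $z\in\Z^r$. Then there is $h\in\Z^r$ with $|h\cdot y|\ge1$ and $|h\cdot z|\le C_r\,p(z)/\epsilon$ for all $z\in\R^r$, where $C_r$ depends only on $r$.
\end{prop}

\begin{proof}
If $p$ is a norm, John's theorem gives a Euclidean norm between $p$ and $\sqrt r\,p$. By~\eqref{khinchin} there is $h\in\Z^r$ with $\delta=\langle h\cdot y\rangle>0$ and $|h\cdot z|\le\sqrt r\,\delta\,p(z)/(c_r\epsilon)$. Multiply $h$ by $\lceil1/\delta\rceil\le2/\delta$. For a seminorm, apply this to $p+|\cdot|/l$ with $l\in\N$. The resulting integer vectors are bounded, so one of them occurs for infinitely many $l$.
\end{proof}

The use of Baire category in the next proof follows Kaufman's construction of Kronecker sets~\cite{Kau67}. The difficulty here is to handle all directions at once.

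\begin{thm}[Dense lines]\label{thm lines}
Let $(E,j)$ be a representation with $\Lambda=\{0\}$ and $\overline{jX}\ne E$, and let $n\ge2$. There is an injective linear map $\iota:\R^n\to E$ such that $d(u)=\dist(\iota u,jX)$ is not identically zero, but has infimum zero on every affine line in $\R^n$.
\end{thm}

\begin{proof}
For $a\in\R^n$ and $\epsilon>0$, let $\mathcal U(a,\epsilon)$ be the set of linear maps $\iota:\R^n\to E$ such that for every unit vector $\theta$ there is $s\in\R$ with $\dist(\iota(a+s\theta),jX)<2\epsilon$. It is open, by compactness of the sphere. We show that it is dense.

It is enough to approximate a map $\iota_0$ with range in $\spn jX$. Put $y=\iota_0a$. Consider the finitely generated subgroups $Y$ of $jX$ whose span contains this range. They are directed by inclusion and cover $jX$. A $\Z$-basis of $Y$ defines a linear map $J:\R^N\to E$ with $J\Z^N=Y$. We claim that for some $Y$,
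\begin{align}\label{subtori}
\dist(y,JW+jX)<\epsilon\quad\text{for all rational subspaces $W\subseteq\R^N$ of codimension $<n$.}
\end{align}

Suppose not. For each $Y$ take an offending $W$, of codimension $r<n$, and write $y=J\eta$. Clearly $r\ge1$. Let $\pi:\R^N\to\R^r$ be linear with kernel $W$ and $\pi\Z^N=\Z^r$. The seminorm $p(z)=\inf\{\|J\xi\|~|~\pi\xi=z\}$ satisfies $p(\pi\eta-z)\ge\epsilon$ for $z\in\Z^r$. Take $h$ from Proposition~\ref{prop transfer}. Then $J\xi\mapsto h\cdot\pi\xi$ is a well-defined functional on $\spn Y$, and it extends to $\chi_Y\in E^*$ with
\[\|\chi_Y\|\le\max_{r<n}C_r/\epsilon,\qquad\chi_Y(Y)\subseteq\Z,\qquad|\chi_Y(y)|\ge1 .\]
A weak$^*$ cluster point of the net $(\chi_Y)$ is a nonzero element of $\Lambda$. This contradiction proves the claim.

Fix $Y$ as in~\eqref{subtori} and write $\iota_0=JA_0$ for an $N\times n$ matrix $A_0$. Let $A$ be a matrix close to $A_0$ whose entries are algebraically independent over $\Q$, and put $\iota=JA$. We may assume that $\|\iota a-y\|<\epsilon$. For any $\theta\ne0$, the group
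\[R_\theta=\big\{h\in\Z^N~\big|~h\cdot A\theta=0\big\}\]
has rank less than $n$. Indeed, if the rows of a matrix $B$ were $n$ independent elements of $R_\theta$, then $\det(BA)=0$. But $\det(BA)$ is an integer polynomial in the entries of $A$, and it is not the zero polynomial since $\det(BB^{\mathsf T})\neq0$.

By Kronecker's theorem, the closure of $\R A\theta+\Z^N$ contains $W=R_\theta^\perp$. So~\eqref{subtori} gives $s$ with $\dist(y+s\iota\theta,jX)<\epsilon$. Hence $\iota\in\mathcal U(a,\epsilon)$, and this set is dense.

By Baire's theorem, some $\iota$ lies in all the sets $\mathcal U(a,1/l)$ with $a\in\Q^n$ and $l\in\N$, and also in the nonempty open set of maps whose range is not contained in $\overline{jX}$. Since $d$ is Lipschitz, it has infimum zero on every line. Finally, if $\iota\theta=0$ for some $\theta\ne0$, then $d$ would be constant on each line in direction $\theta$, and so identically zero. Thus $\iota$ is injective.
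\end{proof}

\section{Subadditive functions of few variables}\label{sec few}

\subsection{Rigidity}

Write points of $\R^n\times\R$ as $(u,t)$, and let $U=\R^n\times(0,\infty)$.

\begin{thm}[Rigidity of superpositions]\label{thm rigid}
Let $2\le k<n$. Assume that $M\subseteq U$ and that for every $t>0$ the slice $\{u~|~(u,t)\in M\}$ is symmetric, contains $0$, and meets every affine line in $\R^n$. If $G\in\F_k$ and $G\le0$ on $M$, then $G\le0$ on $U$.
\end{thm}

\begin{proof}
Let $M(t_0)=\{(u,t)\in M~|~t<t_0\}$. Call $G$ \emph{rigid} if, for every linear $L$ and every $t_0>0$,
\[G\le L\text{ on }M(t_0)\quad\Longrightarrow\quad G\le L\text{ on }U.\]
We show that all members of $\F_k$ are rigid.

Suppose that a linear function $\lambda\cdot u+ct$ is nonpositive on $M(t_0)$. If $\lambda\ne0$, every level set of $u\mapsto\lambda\cdot u$ contains a line and so meets every slice, which is impossible. Hence
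\begin{align}\label{linear case}
\lambda=0\quad\text{and}\quad c\le0 .
\end{align}
So linear functions are rigid. Suprema of rigid functions are clearly rigid.

It remains to treat $G=\varphi(G_1,\dots,G_k)$, where $\varphi$ is nondecreasing and subadditive and the $G_i$ are rigid, subadditive and locally bounded. Assume that $G\le L$ on $M(t_0)$. By Proposition~\ref{prop minorant}, write $G_i=L_i+p_i$ with $L_i$ linear and $p_i\ge0$ subadditive. As $k<n$, there is $\theta\ne0$ with $L_i(\theta,0)=0$ for all $i$.

The function $\varphi$ also has a linear minorant. Its coefficients $\alpha_i$ are nonnegative since $\varphi$ is nondecreasing. Then $\sum_i\alpha_iL_i\le G\le L$ on $M(t_0)$, and~\eqref{linear case} gives $L(\theta,0)=0$.

Let $I$ be the set of indices $i$ for which $p_i(u,t)/t$ is bounded on $M(t_1)$ for some $t_1>0$. For $i\in I$, the rigidity of $G_i$ gives a constant $C$ with $p_i(u,t)\le Ct$ on all of $U$. By subadditivity,
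\[p_i(u,t)-Ct\le p_i(u',s)-Cs\qquad(0<s<t,~~u,u'\in\R^n).\]
So the open intervals with endpoints $\inf_up_i(u,t)-Ct$ and $\sup_up_i(u,t)-Ct$ are pairwise disjoint as $t$ varies. Only countably many are nonempty. Thus there is a countable set $Z$ such that $p_i(\cdot,t)$ is constant for all $i\in I$ and all $t\in(0,\infty)\setminus Z$.

Fix $a\in\R^n$ and $t\in(0,t_0)\setminus Z$. Choose $u\in a+\R\theta$ with $(u,t/2)\in M$. Then
\begin{align}\label{same inputs}
L(u,t)=L(a,t),\qquad G_i(u,t)=G_i(a,t)\quad(i\in I).
\end{align}
Let $R>0$. For each $i\notin I$, choose $(u_i,t_i)\in M$ with $t_i<t/(8k)$ and $p_i(u_i,t_i)\ge Rt_i$. Then choose $N_i\in\N$ with $t/(8k)\le N_it_i<t/(4k)$. Form a finite list $(w_l)$ consisting of
\begin{itemize}
\item the point $(u,t/2)$;
\item $N_i$ copies of each of $(u_i,t_i)$ and $(-u_i,t_i)$, for every $i\notin I$;
\item the point $(0,\tau)$, where $\tau=t/2-2\sum_{i\notin I}N_it_i>0$.
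\end{itemize}
All these points lie in $M(t_0)$, and their sum is $(u,t)$.

We claim that for large $R$ we have $G_i(a,t)\le\sum_lG_i(w_l)$ for every $i$. For $i\in I$ this follows from~\eqref{same inputs} and subadditivity. For $i\notin I$ it follows from
\[\sum_lG_i(w_l)\ge L_i(u,t)+\frac{Rt}{8k}.\]
Using first the monotonicity and then the subadditivity of $\varphi$, we obtain
\[G(a,t)\le\sum_lG(w_l)\le\sum_lL(w_l)=L(u,t)=L(a,t).\]
Every positive number is a finite sum of elements of $(0,t_0)\setminus Z$. Since $G$ is subadditive, it follows that $G\le L$ on $U$.
\end{proof}

\subsection{The counterexamples}

\begin{proof}[Proof of Theorem~\ref{thm negative}]
Put $n=k+1$. Take $(E,j)$ from Proposition~\ref{prop trivial}, and $\iota$ and $d$ from Theorem~\ref{thm lines}. Let $P:E\to\R^n$ be a continuous linear left inverse of $\iota$, and let $T=Pj=(T_1,\dots,T_n)$. The program is
\[f(x)=\|jx-\iota Tx\|,\qquad g_i=T_i\quad(1\le i\le n),\qquad g_{n+1}=-\sum_{i=1}^nT_i .\]
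We parametrise right sides by
\[A(u,t)=\Big(u_1+t,\dots,u_n+t,~t-\sum_{i=1}^nu_i\Big).\]
This linear isomorphism maps $U$ onto $H$. With $|\cdot|_1$ denoting the $\ell_1$ norm, we have for $t>0$
\begin{align}\label{feasible}
|Tx-u|_1\le t~~\Longrightarrow~~g(x)\le A(u,t)~~\Longrightarrow~~|Tx-u|_1\le(2n+1)t .
\end{align}
The norm $y\mapsto|Py|_1+\|y-\iota Py\|$ is equivalent to that of $E$. Applying this to $y=jx-\iota u$ gives a constant $C$ with
\begin{align}\label{equivalent}
C^{-1}\|jx-\iota u\|\le|Tx-u|_1+f(x)\le C\|jx-\iota u\| .
\end{align}

The subgroup $TX$ is dense in $\R^n$. Otherwise some nonzero linear functional would be integral on it, and composing with $P$ would give a nonzero element of $\Lambda$. So $v$ is finite on $H$ by~\eqref{feasible}. Since $\sum_ig_i=0$, it is $+\infty$ outside $\overline H$. This proves (i).

By~\eqref{feasible} and~\eqref{equivalent}, we have $v(A(u,t))\ge C^{-1}d(u)-(2n+1)t$ on $U$. The right side is continuous and somewhere positive, which proves (ii).

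For (iii), fix $\delta>0$ and let
\[M=\big\{(u,t)\in U~\big|~Cd(u)<\min\{1,\delta\}\,t\big\}.\]
By Theorem~\ref{thm lines}, this set satisfies the hypotheses of Theorem~\ref{thm rigid}. By~\eqref{feasible} and~\eqref{equivalent}, $(A(u,t),\delta t)\in\epi v$ for $(u,t)\in M$. So if $\Theta\in\F_k$ is nonpositive on $\epi v$, then $G(u,t)=\Theta(A(u,t),\delta t)$ belongs to $\F_k$ and is nonpositive on $M$. Hence $G\le0$ on $U$. As $\delta$ was arbitrary, $\Theta\le0$ on $H\times(0,\infty)$. The assertion about a minorant $\Psi$ follows on taking $\Theta(b,t)=\Psi(b)-t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm main}]
Section~\ref{sec positive} shows that (a) implies (b) and (c), and (b) implies (d) with $k=2$. If (a) fails, Theorem~\ref{thm negative} shows that (d) fails. It also shows that (c) fails, since the value function constructed there has the linear minorant $0$ and rounding functions belong to $\F_2$.
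\end{proof}

\begin{remark}[Number of constraints]
The number $k+2$ in Theorem~\ref{thm negative} is within two of the least possible. For any program with $m$ constraints, let $\varphi(y)$ be $0$ if $-y\in\overline{\epi v}$ and $1$ otherwise. This function of $m+1$ variables is nondecreasing and subadditive. So $\F_k$ reconstructs $v$ whenever $m<k$. \qede
\end{remark}

\section{Conclusion}\label{sec conc}

For real-valued sublinear programs, an abelian group allows an analogue of the ceiling, in the sense used here, only if it allows the ceiling itself. Both happen exactly when the group is cocompact. The positive results concern the closed value function and may use infinitely many inequalities or minorants. We make no claim about finite formulas or attainment. The proofs also use subtraction throughout, and we do not know the corresponding classification for monoids.

\end{document}
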